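\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title[Identification by quantile oriented indices]{Identification of additive models by their quantile oriented sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether quantile oriented sensitivity indices, known at every level, determine an additive model up to location and scale. We use first order indices for two inputs and total indices in general. The answer depends on the tails. It is positive when the hazard rates of the summands are at least of order $(\log x)^{-1/2}$, and it becomes negative if $1/2$ is replaced by any larger exponent.
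\end{abstract}

\maketitle

\section{Introduction}

Sensitivity indices summarize how an output $Y=f(X_1,\dots,X_k)$ depends on independent random inputs. One may ask how much of the model survives in this summary. For Sobol indices very little does: in an additive model $Y=\sum_i f_i(X_i)$, they only record the shares of variance.

The quantile oriented indices of Fort, Klein and Rachdi \cite{FKR} use the contrast $\psi_\alpha(y,\theta)=(y-\theta)(\alpha-\mathbf 1_{y\le\theta})$ in place of the square. The index of an input, or group of inputs, $X$ is
\[
S_X^\alpha=1-\frac{\E\big[\min_\theta\E(\psi_\alpha(Y,\theta)\mid X)\big]}{\min_\theta\E\,\psi_\alpha(Y,\theta)},\qquad 0<\alpha<1 .
\]
The total index \cite{Kala} of $X_i$ is $T_i^\alpha=1-S^\alpha_{X_{-i}}$, where $X_{-i}=(X_j)_{j\ne i}$. For two inputs, total and first order indices carry the same information.

Maume-Deschamps and Niang \cite{MN} expressed $S_X^\alpha$ through the Conditional Tail Expectation (CTE). Their examples, the first of which is a sum of two inputs, show a marked dependence on $\alpha$. Each input thus comes with a whole curve. \emph{Do these curves determine the laws of the summands $f_i(X_i)$, up to translations and a common scale?} The difficulty is that the curves are ratios, whose common denominator is an unknown function of $\alpha$.

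We show that the answer is governed by the integral
\begin{equation}\label{eq:I}
I(h)=\int_1^\infty\frac{h(x)^2}{x}\,dx ,
\end{equation}
where $h$ is a lower bound for the hazard rates of the summands. If $I(h)=\infty$, the curves $\alpha\mapsto T_i^\alpha$ identify the model among all integrable additive models. In fact no other such model has total indices at least as large at every level (Theorem \ref{th:unique}). This covers log-concave summands, and continuous laws whose support is a bounded interval. If $I(h)<\infty$ and $h$ decreases regularly, then a symmetric model with hazard rate $h$ shares its curves with a continuum of asymmetric ones (Theorem \ref{th:non}).

Earlier work on these indices deals with their computation and estimation \cite{FKR,BFIL,MN}. For additive models, Elie-Dit-Cosaque and Maume-Deschamps \cite{EM} proved that $\sum_iS^\alpha_{X_i}\le1$ and $S^\alpha_{X_i}\le T_i^\alpha$ at each level. Related ratios measure diversification in risk theory, where their behaviour as $\alpha\to1$ has been studied \cite{DLS}. To our knowledge the inverse problem has not been considered.

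The closest results correspond to constant curves. Two summands have $T_1^\alpha=T_2^\alpha=1/\sqrt2$ for all $\alpha$ exactly when, after centering, each has the law of $Y/\sqrt2$. This is P\'olya's characterization of the normal law \cite{Polya}; see \cite{KLR,BR} for extensions. Theorem \ref{th:unique} gives such a characterization for every law in a large nonparametric class. For constant curves, uniqueness fails for stable laws of index in $(1,2)$ and is restored by a finite variance. Theorem \ref{th:non} shows that for general curves even finite moments of all orders are not enough.

Several of our tools are classical: monotone operators in characterization problems \cite{KKM}, Lyapunov functions for Markov kernels \cite{MT}, and the splitting of a heavy-tailed convolution at its midpoint \cite{FKZ}.

Section \ref{sec:def} fixes the notation and the tail assumption. In Section \ref{sec:kernel}, the CTE representation yields a Markov kernel that links the different levels. Section \ref{sec:main} contains the two theorems and some examples.

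\section{Definitions and assumptions}\label{sec:def}

We work with the tail probability $p=1-\alpha$. For an integrable variable $W$, let $\bar F_W=1-F_W$ and $Q_W(p)=F_W^{-1}(1-p)$, and set
\[
L_W(p)=\int_0^p\big(Q_W(u)-\E W\big)\,du=p\,\big(CTE_{1-p}(W)-\E W\big).
\]
This is also $\min_\theta\E\,\psi_{1-p}(W,\theta)$, since $\psi_{1-p}(y,\theta)=(y-\theta)^+-p(y-\theta)$.

The function $L_W$ is continuous and concave on $[0,1]$ and vanishes at both ends. It is positive in between unless $W$ is constant. Conversely, a continuous concave function $L$ vanishing at both ends equals $L_W$ for exactly one centered law, that of $L'(U)$ with $U$ uniform. For centered $W$ and any event $A$ we have the classical inequality (cf.\ \cite[Lemma 3.1]{EM})
\begin{equation}\label{eq:HL}
\E[W\mathbf 1_A]\le L_W(\P(A)),\qquad\text{with equality if }A=\{W>x\}.
\end{equation}

Since the indices ignore translations, we call \emph{additive model} a sum $Y=Z_1+\dots+Z_k$ of $k\ge2$ independent, integrable, centered, non-constant variables $Z_i=f_i(X_i)$. We write $Y_{-i}=Y-Z_i$, and $L_i,Q_i,\bar F_i$ for the functions attached to $Z_i$. Given $X_{-i}$, the output is a translate of $Z_i$. Therefore
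\begin{equation}\label{eq:T}
T_i^{1-p}=\frac{L_i(p)}{L_Y(p)} ,
\end{equation}
which is the formula of \cite{MN} in the additive case.

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

A \emph{gauge} is a non-increasing $C^2$ function $h:[0,\infty)\to(0,\infty)$ such that $x^2h''(x)/h(x)$ is bounded and $xh'(x)/h(x)\to\beta-1$ at infinity, for some $\beta\in(0,1]$. Examples are $(\log(e+x))^{-\gamma}$ with $\gamma\ge0$, and $(1+x)^{\beta-1}$. With a dot for $d/dt$, put
\[
H(x)=\int_0^xh,\qquad q=H^{-1},\qquad w=\dot q=\frac1{h\circ q},\qquad\kappa(t)=\frac1{(1+t)\,w(t)^2}.
\]
L'H\^opital's rule gives $xh/H\to\beta$, and it follows that
\begin{equation}\label{eq:reg}
q(t)\sim\beta t\,w(t),\qquad0\le\dot w\le\frac{Cw}{1+t},\qquad|\ddot w|\le\frac{Cw}{(1+t)^2}.
\end{equation}
Each of $h,H,q,w,\kappa$ changes by a bounded factor when a large argument is doubled. We use this, and the resulting polynomial bounds, without comment. The substitution $t=H(x)$ shows that $I(h)=\infty$ if and only if $\int_0^\infty\kappa=\infty$.

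We write $Z\in\cC(h)$ if $Z$ is centered, has no atoms, and for every $d>0$ there is $c>0$ such that, for both signs,
\begin{equation}\label{eq:class}
\P(x<\pm Z\le x+d)\ge c\,h(x)\,\P(\pm Z>x)\qquad\text{for all }x\ge0 .
\end{equation}

\begin{remark}
Condition \eqref{eq:class} forces the support to be an interval. Conversely, a centered atomless law with interval support is in $\cC(h)$ if, in each unbounded tail, its hazard rate (density divided by tail probability) is eventually at least $c\,h(|x|)$. In particular it is in $\cC(1)$ if it is bounded or log-concave.
\end{remark}

\section{Relation between the indices at different levels}\label{sec:kernel}

Fix an additive model with atomless summands. For $p\in(0,1)$ let $y=Q_Y(p)$, and define the random levels
\[
s_i=\P\big(Y>y\mid (Z_j)_{j\ne i}\big)=\bar F_i(y-Y_{-i}).
\]
Each has mean $p$. Define a measure $K_p$ on $(0,1)$ by
\[
Kg(p)=\int g\,dK_p=\frac1{L_Y(p)}\sum_{i=1}^k\E\big[L_i(s_i)\,g(s_i);\ 0<s_i<1\big].
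\]

\begin{proposition}\label{prop:kernel}
Each $K_p$ is a probability measure. For any additive model $\tilde Y=\tilde Z_1+\dots+\tilde Z_k$,
\begin{equation}\label{eq:key}
L_{\tilde Y}(p)\ge\sum_{i=1}^k\E\,L_{\tilde Z_i}(s_i).
\end{equation}
In particular, if $L_{\tilde Z_i}\ge\lambda L_i$ for all $i$ and some constant $\lambda$, then $L_{\tilde Y}\ge\lambda L_Y$.
\end{proposition}

\begin{proof}
Realize $Z_i=Q_i(U_i)$ and $\tilde Z_i=Q_{\tilde Z_i}(U_i)$ with the same independent uniform variables $U_i$. Given $(U_j)_{j\neq i}$, the event $A=\{Y>y\}$ coincides almost surely with $\{U_i<s_i\}$. Hence $\E[\tilde Z_i\mathbf 1_A]=\E\,L_{\tilde Z_i}(s_i)$. Summing over $i$ and applying \eqref{eq:HL} gives \eqref{eq:key}. For $\tilde Z_i=Z_i$ there is equality, which says that $K_p$ has mass one.
\end{proof}

We shall need a minimum principle for $K$, so we must control its behaviour at extreme levels. Put
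\[
t(p)=-\log\big(2\min(p,1-p)\big),\qquad V(p)=\int_0^{t(p)}\kappa .
\]

\begin{proposition}\label{prop:drift}
Let $h$ be a gauge with $I(h)=\infty$, and let $Z_i\in\cC(h)$ for all $i$. Then $V\to\infty$ at $0$ and $1$, and $KV<V$ outside a compact subinterval of $(0,1)$.
\end{proposition}

\begin{proof}
The first claim follows from $\int\kappa=\infty$. Changing the signs of the $Z_i$ exchanges $p$ and $1-p$, so it suffices to let $p\to0$. Write $t=t(p)$.

\emph{Step 1: tail bounds.} Taking $d=1$ in \eqref{eq:class} gives $\bar F_i(x+1)\le e^{-ch(x)}\bar F_i(x)$. By iteration,
\[
\bar F_i(x_2)\le Ce^{-c(H(x_2)-H(x_1))}\bar F_i(x_1),\qquad0\le x_1\le x_2 .
\]
For small $u$ and $0<\theta\le1$, this gives $Q_i(u)\le Cq(t(u))$ and
\[
H(Q_i(\theta u))\le H(Q_i(u))+C\big(1+\log(1/\theta)\big).
\]
Here $H(Q_i(u))$ is bounded away from $0$. Applying $q$, we get $Q_i(\theta u)\le C\theta^{-1/2}Q_i(u)$. Integration then yields
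\[
L_i(\theta u)\le C\theta^{1/2}L_i(u),\qquad L_i(u)\le Cu\,q(t(u)).
\]
The last bound also holds for $L_i(1-u)$. Finally $L_i\le L_Y\le\sum_jL_j$ by \eqref{eq:HL}. Using concavity, we obtain
\begin{equation}\label{eq:tails}
cp\le L_Y(p)\le Cp\,q(t),\qquad L_i(s)\le C(s/p)^{1/2}L_Y(p)\quad\text{for }s\le2p .
\end{equation}

\emph{Step 2: moves to extreme levels.} Let $R_i=s_i/p$ and
\[
m(p)=\sum_i\E\big[R_i^{1/4};\,R_i\le2\big]\le2k .
\]
Since $\kappa$ decreases, $V(s)-V(p)\le\kappa(t)\log(p/s)$ for $s\le p$. So \eqref{eq:tails} gives
\[
K_p((0,2p])\le Cm(p),\qquad\int_{(0,2p]}(V-V(p))^+\,dK_p\le C\kappa(t)\,m(p).
\]
On $[1-2p,1)$ we have $(1+V)L_i\le C\sqrt p$. Moreover $\P(s_i\ge1/2)\le2p$ and $L_Y(p)\ge cp$. Hence
\[
\int_{[1-2p,1)}(1+V)\,dK_p\le C\sqrt p=o(\kappa(t)).
\]
Altogether,
\begin{equation}\label{eq:drift}
KV(p)-V(p)\le\big(Cm(p)+o(1)\big)\kappa(t)-\int_{(2p,1-2p)}\big(V(p)-V\big)\,dK_p .
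\end{equation}
The last integrand is at least $\kappa(t)\log2$.

Suppose that $KV(p)\ge V(p)$ along a sequence $p\to0$. If $m(p)\to0$, then $K_p((2p,1-2p))\to1$ and \eqref{eq:drift} gives a contradiction. So, after passing to a subsequence, there are $i$ and $\eta\in(0,1)$ such that $\P(\eta\le R_i\le2)\ge\eta$. Constants may now depend on $\eta$.

\emph{Step 3: returns to central levels.} Fix $j\ne i$. Choose $a_1<a_2$ and $d>0$ such that $\P(Z_j\notin[a_1,a_2])\le\eta/2$ and
\[
B=[\bar F_j(a_2),\bar F_j(a_1-d)]\subset(0,1).
\]
The event $E=\{\eta\le R_i\le2,\ a_1\le Z_j\le a_2\}$ does not involve $Z_i$ and has probability at least $\eta/2$. On $E$, the point $x=y-Y_{-i}$ satisfies $\eta p\le\bar F_i(x)\le2p$. Thus $0\le x\le Cq(t)$, and $h(x)\ge c/w(t)$. Applying \eqref{eq:class} to $Z_i$, conditionally on the other summands, gives
\[
\P\big(E\cap\{y<Y\le y+d\}\big)\ge\frac{cp}{w(t)} .
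\]
On this event $y-Y_{-j}=Z_j-(Y-y)\in[a_1-d,a_2]$, so $s_j\in B$. As $L_j$ is bounded below on $B$, \eqref{eq:tails} and \eqref{eq:reg} give
\[
K_p(B)\ge\frac c{w(t)q(t)}\ge c\,\kappa(t).
\]
The integral in \eqref{eq:drift} is therefore at least $c\kappa(t)(V(p)-\max_BV)$. Since $V(p)\to\infty$ and $m$ is bounded, the right side of \eqref{eq:drift} is eventually negative. This is a contradiction.
\end{proof}

\section{Identification of the model}\label{sec:main}

\subsection{Uniqueness}

\begin{theorem}\label{th:unique}
Let $h$ be a gauge with $I(h)=\infty$, and let $Y=Z_1+\dots+Z_k$ be an additive model with all $Z_i\in\cC(h)$. Let $\tilde Y=\tilde Z_1+\dots+\tilde Z_k$ be any additive model whose indices satisfy
\[
\tilde T_i^\alpha\ge T_i^\alpha\qquad\text{for all }i\text{ and all }\alpha\in(0,1).
\]
Then there is $\lambda>0$ such that $\tilde Z_i$ has the law of $\lambda Z_i$ for every $i$.
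\end{theorem}

\begin{proof}
The function $r=L_{\tilde Y}/L_Y$ is positive and continuous on $(0,1)$. By \eqref{eq:T}, the hypothesis reads $L_{\tilde Z_i}\ge rL_i$. Then \eqref{eq:key} gives $Kr\le r$.

We first show that $r$ attains its infimum. Let $J$ be the compact interval of Proposition \ref{prop:drift}. For $\eps>0$, the function $r+\eps V$ attains its minimum at some $p_\eps$. At that point $K(r+\eps V)\ge r+\eps V$, hence $KV\ge V$, and so $p_\eps\in J$. Thus $r+\eps V\ge\min_Jr$ everywhere. Letting $\eps\to0$ shows that $\lambda=\min_Jr>0$ is the minimum of $r$ on $(0,1)$.

Next, for every $p$ and $i$, the support of $s_i$ contains a neighbourhood of $p$. Indeed, it is an interval, because $s_i$ is a continuous function of $Y_{-i}$ and the support of $Y_{-i}$ is an interval. The point $y$ is interior to the support of $Y$, so $y=x_1+x_2$ with $x_1$ and $x_2$ interior to the supports of $Z_i$ and $Y_{-i}$. As $\bar F_i$ is strictly decreasing near $x_1$, the variable $s_i$ is not constant. Its mean $p$ is therefore interior to its support.

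If $r(p)=\lambda$, then $Kr(p)\le\lambda$ forces $r=\lambda$ on the support of $K_p$, hence near $p$. The set $\{r=\lambda\}$ is thus non-empty, open and closed, and $r\equiv\lambda$. Now
\[
\lambda L_Y(p)=L_{\tilde Y}(p)\ge\sum_i\E\,L_{\tilde Z_i}(s_i)\ge\lambda\sum_i\E\,L_i(s_i)=\lambda L_Y(p).
\]
So $L_{\tilde Z_i}=\lambda L_i$ on the support of $s_i$, and in particular at $p$. Since $p$ is arbitrary, the laws agree.
\end{proof}

\begin{remark}
For $k=2$ the hypothesis is that $\tilde S^\alpha_{X_i}\le S^\alpha_{X_i}$ for $i=1,2$. By continuity, a dense set of levels is enough.
\end{remark}

\subsection{Non-uniqueness}

\begin{theorem}\label{th:non}
Let $h$ be a gauge with $I(h)<\infty$, such that $(\log x)^ah(x)$ is eventually non-increasing for some $a>0$. Let $Z$ be symmetric, with $\P(Z>x)=\frac12e^{-H(x)}$ for $x\ge0$. For every small enough $\eps>0$ there is $\tilde Z\in\cC(h)$ with
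\[
\lim_{p\to0}\frac{Q_{\tilde Z}(p)}{Q_Z(p)}=1+\eps,\qquad\lim_{p\to1}\frac{Q_{\tilde Z}(p)}{Q_Z(p)}=1-\eps,
\]
such that the sum of two independent copies of $\tilde Z$ and the sum of two independent copies of $Z$ have the same indices at every level.
\end{theorem}

\begin{proof}
Let $Y$ be the sum of two independent copies of $Z$, and let $L=L_Z$, $M=L_Y$. If $r$ is positive and bounded and $rL$ is concave, let $Z_r$ be centered with $L_{Z_r}=rL$. Let $Y_r$ be the sum of two independent copies of $Z_r$, and put
\[
\rho=\Phi(r)=L_{Y_r}/M .
\]
By \eqref{eq:T}, a fixed point of $\Phi$ gives a model with the same indices as $Y$. The main task is to find an invariant set on which $rL$ stays concave.

We write the estimates for $p\le1/2$. Those for $p\ge1/2$ are identical, since $Z$ is symmetric. Functions of $p=e^{-t}/2$ are also viewed as functions of $t\ge0$, with a prime for $d/dp$ and a dot for $d/dt$. A function written without argument is evaluated at $t$.

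\medskip\noindent\emph{Step 1: a compact convex set.}
For a centered variable $W$ with a positive density, let
\[
q_W=Q_W(p),\qquad w_W=\dot q_W=-pL_W'',\qquad\ell_W=\frac{L_W(p)}p=\int_0^\infty q_W(t+u)e^{-u}du .
\]
The density of $W$ at $q_W$ is $p/w_W$, and
\[
\dot\ell_W=\ell_W-q_W=\int_0^\infty w_W(t+u)e^{-u}du .
\]
We write $q_r,w_r,\ell_r$ for $W=Z_r$ and $\bar q_r,\bar w_r,\bar\ell_r$ for $W=Y_r$. The index is dropped when $r\equiv1$, in agreement with Section \ref{sec:def}. By \eqref{eq:reg}, we have $\ell\sim q$, $\dot\ell\sim w$ and $\ell\asymp(1+t)w$.

For $N\in\{L,M\}$ define
\[
D_Nr=-\min(p,1-p)^2\,\frac{(N^2r')'}{N^2}.
\]
Differentiating $rL$ and $\rho M$ gives
\begin{align}
q_r&=rq-\dot r\ell,&w_r&=rw+\ell\,D_Lr,\label{eq:Zr}\\
\bar q_r&=\rho\bar q-\dot\rho\bar\ell,&\bar w_r&=\rho\bar w+\bar\ell\,D_M\rho,\label{eq:Yr}
\end{align}
and the two operators are related by
\begin{equation}\label{eq:DLM}
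D_L\rho-D_M\rho=2\big(\dot{\bar\ell}/\bar\ell-\dot\ell/\ell\big)\dot\rho .
\end{equation}

We now choose a weight slightly larger than $\kappa$. Since $\int\kappa<\infty$, we have $w\to\infty$. By dominated convergence, there is a sequence $1\le t_n\uparrow\infty$ such that, with
\[
v(t)=\sum_nw(\max(t,t_n))^{-2},\qquad b(t)=\frac{v(t)}{1+t},
\]
the function $b$ is integrable. The function $v$ is finite and non-increasing, and
\begin{equation}\label{eq:v}
|\dot v|\le\frac{Cv}{1+t},\qquad vw^2\to\infty,\qquad v\log t\to0 .
\end{equation}
The last property holds because $v(t)\log t\le C\int_{\sqrt t}^tb$ for large $t$.

We shall use twice the following fact. Suppose that $g$ is bounded, that $N/p\asymp\ell$, and that $|D_Ng|\le Ab$ for $t\ge t_*$. Then
\begin{equation}\label{eq:der}
|\dot g|\le CAb\qquad\text{for }t\ge t_* .
\end{equation}
Indeed, $(N^2g')'$ is integrable near $p=0$, so $N^2g'$ has a limit there. This limit is zero, because $g$ is bounded and $N^{-2}$ is not integrable. Hence
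\[
|N^2g'|\le CAb\,p\int_0^\infty\ell(t+u)^2e^{-u}du\le CAb\,p\,\ell^2 ,
\]
which gives \eqref{eq:der} since $|\dot g|=p|g'|$.

Let $\cR(\delta,\eps)$ be the set of $r\in C[0,1]$, with locally Lipschitz derivative on $(0,1)$, that equal $1+\eps$ at $p=0$ and $1-\eps$ at $p=1$ and satisfy
\[
1-\eps\le r\le1+\eps,\qquad|D_Lr|\le\delta\,b(t(p))\quad\text{a.e.}
\]
This set is convex. By \eqref{eq:der} and the integrability of $b$, it is equicontinuous on $[0,1]$. It is closed, because $r'$ and $r''$ are locally uniformly bounded and the differential inequality passes to limits in the sense of distributions. So it is compact in $C[0,1]$. For $\delta>0$ and small $\eps$ it contains $1+\eps\chi$, where $\chi$ is a fixed smooth monotone function equal to $1$ near $p=0$ and to $-1$ near $p=1$. Note also that $\cR(0,0)=\{1\}$.

Since $\ell b\asymp wv$, we can fix $\delta_0>0$ with $\delta_0\ell b\le w/4$. From now on $\delta\le\delta_0$, $\eps\le1/4$ and $r\in\cR(\delta,\eps)$. By \eqref{eq:Zr}, $w/2\le w_r\le2w$. Hence $rL$ is concave, and $Z_r$ has a positive density $\varphi_r\le C$. Moreover
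\begin{equation}\label{eq:close}
|\dot r|\le C\delta b,\qquad w_r=rw\,(1+O(\delta v)),\qquad q_r=rq\,(1+O(\delta v)),
\end{equation}
the last for $t\ge1$. Let $H_r$ be the inverse of $q_r$, so that $\P(Z_r>x)=\frac12e^{-H_r(x)}$. For large $x$ we have $H_r\asymp H$, and the hazard rate of $Z_r$ is $1/w_r(H_r(x))\asymp h(x)$. Thus $Z_r\in\cC(h)$, and its moments are bounded uniformly in $r$.

\medskip\noindent\emph{Step 2: the tail of the sum.}
Let $\tau=t+\log2$. We claim that, as $t\to\infty$ and uniformly in $\delta,\eps,r$,
\begin{align}
\bar\ell_r(t)&=\ell(\tau)\big(r(\tau)+o(b)\big),\label{eq:A}\\
|\bar w_r(t)-r(\tau)w(\tau)|&\le\delta\,\ell(\tau)b(\tau)+o(wb).\label{eq:B}
\end{align}

We first show that the two summands are rarely both large. The assumption on $(\log x)^ah$ gives $\dot w/w\ge c/(t\log t)$ for large $t$. On the other hand $\dot r=o(1/(t\log t))$, by \eqref{eq:v} and \eqref{eq:close}. So $rw$ is eventually increasing, and for large $u$
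\[
q(u)\le\tfrac u2\big(w(u/2)+w(u)\big)\le u\,w(u)\,(1-c/\log u).
\]
Let $z_0\le z\le y/2$, with $z_0$ a large constant, and let $u=H_r(z)$. Using \eqref{eq:close} and $v(u)=o(1/\log u)$, we get
\begin{equation}\label{eq:sub}
\begin{aligned}
H_r(y)-H_r(y-z)&\le\frac{q_r(u)}{r(u)w(u)(1-Cv(u))}\\
&\le u\,(1-c/\log u)\le H_r(z)-z^{\beta/2}.
\end{aligned}
\end{equation}

Now take $y=\bar q_r(t)$. It tends to infinity uniformly, since $\P(Y_r>y)\ge\P(Z_r>y/2)^2$. Put $\sigma=H_r(y)$, and $\zeta=H_r(y-Z_r)-\sigma$ on $\{Z_r\le y/2\}$. For $Z_r\le z_0$, the quantity $e^{-\zeta}$ is bounded. For $Z_r>z_0$, we use \eqref{eq:sub} and $\varphi_r\le Ce^{-H_r}$. This gives, for every $n$,
\begin{equation}\label{eq:mom}
\E\big[(1+|Z_r|)^n(1+e^{-\zeta});\ Z_r\le y/2\big]\le C_n .
\end{equation}
Call a term \emph{negligible} if it is $O(y^{-n})$ for every $n$. The part of \eqref{eq:mom} outside $G=\{|Z_r|\le\sqrt y\}$ is negligible. So is $e^{\sigma-2H_r(y/2)}$, by \eqref{eq:sub}. Splitting according to which summand is at most $y/2$, we have
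\[
e^{-\tau}=\P(Y_r>y)=\E\big[e^{-H_r(y-Z_r)};\,Z_r\le y/2\big]+\tfrac14e^{-2H_r(y/2)} .
\]
Therefore
\begin{equation}\label{eq:sigma}
e^{\sigma-\tau}=\E[e^{-\zeta};G]+\text{negligible}.
\end{equation}

On $G$ we have $|\zeta|\le C|Z_r|/w(\sigma)=o(\sigma)$, since $y\asymp\sigma w(\sigma)$. For $|u-\sigma|\le\sigma/2$,
\[
w_r(u)=r(\sigma)w(\sigma)\big(1+O(v(\sigma)+|u-\sigma|/\sigma)\big).
\]
Integrating the hazard rate between $y$ and $y-Z_r$, we obtain on $G$
\[
\zeta=-\frac{Z_r}{r(\sigma)w(\sigma)}+O\Big(\frac{v(\sigma)|Z_r|}{w(\sigma)}+\frac{Z_r^2}{w(\sigma)^2}\Big).
\]
Insert this in \eqref{eq:sigma}, and use $\E Z_r=0$, the bound \eqref{eq:mom}, and $|e^{-\zeta}-1+\zeta|\le\zeta^2(1+e^{-\zeta})$. We get first $\sigma-\tau\to0$, and then
\[
\sigma-\tau=O(v/w+w^{-2}).
\]
Hence $\bar q_r(t)=q_r(\sigma)=q_r(\tau)+O(v+1/w)$. As $v+1/w$ is non-increasing, integration gives $\bar\ell_r(t)=\ell_r(\tau)+O(v+1/w)$. By \eqref{eq:v} and $w\to\infty$, we have $v+1/w=o(wv)=o(\ell b)$. This proves \eqref{eq:A}.

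For \eqref{eq:B}, let $\xi=\zeta+\sigma-\tau$. The density of $Y_r$ at $y$ equals both $e^{-\tau}/\bar w_r(t)$ and $2\,\E[\varphi_r(y-Z_r);Z_r\le y/2]$. Up to negligible terms, we therefore have
\begin{equation}\label{eq:dens}
\frac1{\bar w_r(t)}=\E\Big[\frac{e^{-\xi}}{w_r(\tau+\xi)};G\Big],\qquad\E[e^{-\xi};G]=1 .
\end{equation}
On $G$ we have $|\xi|\le C(1+|Z_r|)/w=o(t)$. By \eqref{eq:mom},
\[
\E[|\xi|e^{-\xi};G]=O(1/w),\qquad\E[\xi^2(1+e^{-\xi});G]=O(w^{-2}).
\]
Since $|(1+\xi)e^{-\xi}-1|\le\xi^2(1+e^{-\xi})$, the second identity of \eqref{eq:dens} also gives
\[
\E[\xi e^{-\xi};G]=O(w^{-2}).
\]
Let $g_\pm=rw\pm\delta\ell b$. Then $g_-\le w_r\le g_+$ and $g_\pm\asymp w$. By \eqref{eq:reg}, \eqref{eq:v} and \eqref{eq:close}, on $G$,
\[
g_\pm(\tau+\xi)=g_\pm(\tau)+r(\tau)\dot w(\tau)\,\xi+O\big(wb|\xi|+w\xi^2/t^2\big).
\]
Taking reciprocals and using the three moment bounds, we find
\[
\E\Big[\frac{e^{-\xi}}{g_\pm(\tau+\xi)};G\Big]=\frac{1+O\big(t^{-1}w^{-2}+b/w\big)}{g_\pm(\tau)}=\frac{1+o(b)}{g_\pm(\tau)} .
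\]
With \eqref{eq:dens}, this proves \eqref{eq:B}.

\medskip\noindent\emph{Step 3: invariance at extreme levels.}
For $r\equiv1$ and $\delta=0$, Step 2 gives
\[
\bar\ell(t)=\ell(\tau)(1+o(b)),\qquad\bar w(t)=w(\tau)(1+o(b)).
\]
In particular $\bar\ell\sim\ell$, $\dot{\bar\ell}\sim w$ and $\bar q\sim q$. By continuity, $\bar\ell\asymp\ell$ and $\bar w\asymp w$ on $[0,\infty)$.

For general $r$, the function $\rho=\bar\ell_r/\bar\ell$ is $C^2$ on $(0,1)$, because $\varphi_r*\varphi_r$ is continuous and positive. It lies in $[1-\eps,1+\eps]$, by Proposition \ref{prop:kernel} applied in both directions. By \eqref{eq:A}, $\rho(t)=r(\tau)+o(b)$, so $\rho$ has the same boundary values as $r$. By \eqref{eq:Yr} and \eqref{eq:B},
\[
|D_M\rho|=\frac{|\bar w_r-\rho\bar w|}{\bar\ell}\le\delta b(\tau)+o(b/t).
\]
Then \eqref{eq:der} gives $\dot\rho=O(b)$. Both ratios in \eqref{eq:DLM} are equivalent to $1/(\beta t)$, so
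\[
|D_L\rho|\le\delta b(\tau)+o(b/t).
\]
As $v$ is non-increasing, $b(t)-b(\tau)\ge b(t)\log2/(1+\tau)$. Consequently, for each $\delta>0$ there is $t_0(\delta)$, independent of $\eps$ and $r$, such that $|D_L\rho|\le\delta b$ for $t\ge t_0(\delta)$.

\medskip\noindent\emph{Step 4: invariance at central levels.}
Fix a small $\delta>0$ and let $\eps\to0$. In this step $o(1)$ refers to this limit, uniformly in $r\in\cR(\delta,\eps)$ and on compact sets of the argument. The constants $C$ do not depend on $\delta$ or on the compact set.

Since $r\to1$ and $r''$ is locally bounded, $r'\to0$ locally uniformly. By \eqref{eq:Zr}, $q_r=q+o(1)$. Hence $Y_r\to Y$ in law, and $\bar q_r=\bar q+o(1)$. Let $\varphi$ be the density of $Z$ and let $\Delta=\varphi_r-\varphi$. From $\varphi_r(q_r)=p/w_r$ and \eqref{eq:close},
\[
|\Delta(x)|\le C\delta\,v(H(|x|))\,\varphi(x)+o(1)\qquad\text{a.e.}
\]
Write $\varphi_r*\varphi_r-\varphi*\varphi=2\,\varphi*\Delta+\Delta*\Delta$. The first term is $o(1)$, because $Z_r\to Z$ in law and $\varphi$ is bounded and uniformly continuous. In the second term, the contribution of large values of the integration variable $x$ is uniformly small, since the $\varphi_r$ are bounded and tight. Also, one of $|x|$ and $|y-x|$ is at least $|y|/2$. Therefore
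\[
|\varphi_r*\varphi_r-\varphi*\varphi|(y)\le C\delta^2\,v(H(|y|/2))\,(\varphi*\varphi)(y)+o(1).
\]
We have $1+H(\bar q(t)/2)\asymp1+t$, so $v(H(\bar q(t)/2))\le Cv(t)$ for all $t\ge0$. Evaluating at $y=\bar q_r(t)$ gives
\[
|\bar w_r-\bar w|\le C\delta^2v\,\bar w+o(1).
\]
Finally $\rho=1+o(1)$, and $\dot\rho=o(1)$ by the first identity of \eqref{eq:Yr}. So \eqref{eq:Yr} and \eqref{eq:DLM} give
\[
|D_L\rho|\le C_1\delta^2b+o(1),
\]
with $C_1$ independent of $\delta$. Choose $\delta\le1/(2C_1)$. For all small enough $\eps$, we then have $|D_L\rho|\le\delta b$ on $[0,t_0(\delta)]$.

\medskip\noindent\emph{Step 5: the fixed point.}
With these choices, $\Phi$ maps the non-empty compact convex set $\cR(\delta,\eps)$ into itself. It is continuous, since Proposition \ref{prop:kernel} gives
\[
\|\log\Phi(r_1)-\log\Phi(r_2)\|_\infty\le\|\log r_1-\log r_2\|_\infty .
\]
By Schauder's theorem, a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point. Let $r$ be one, and take $\tilde Z=Z_r$. The limits of $Q_{\tilde Z}/Q_Z$ follow from \eqref{eq:close}.
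\end{proof}

\begin{remark}
The two outputs also have different shapes, since $L_{Y_r}/L_Y=r$. The output $Y$ is symmetric and $Y_r$ is not.
\end{remark}

\subsection{Illustrations}

\begin{example}[Exponential inputs]
The test case of \cite{FKR,MN} is $Y=X_1+X_2$, where $X_1$ and $-X_2$ are independent standard exponential variables. With $\mu=\min(\alpha,1-\alpha)$, its indices are
\[
S^\alpha_{X_1}=1+\frac{\alpha\log\alpha}{\mu(1-\log2\mu)},\qquad S^\alpha_{X_2}=1+\frac{(1-\alpha)\log(1-\alpha)}{\mu(1-\log2\mu)} .
\]
Theorem \ref{th:unique} applies with $h=1$, so these formulas characterize the model. If the first order indices of a sum of two independent integrable variables never exceed them, then the summands are, up to translation, an exponential variable and the opposite of one, with the same rate.
\end{example}

\begin{example}[Recovering the function]
Let the $X_i$ be uniform on $[0,1]$, and let $f=\sum_if_i$ with each $f_i$ continuous and strictly increasing. Then $f_i$ is the quantile function of $f_i(X_i)$. By Theorem \ref{th:unique}, any continuous non-decreasing additive function with the same total indices at all levels is a positive multiple of $f$ plus a constant.
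\end{example}

\begin{example}[Gaussian inputs]
Let $a_i>0$ with $\sum_ia_i^2=1$. Gaussian summands with standard deviations $a_i$ have $T_i^\alpha=a_i$ at every level. Hence any additive model with $T_i^\alpha\ge a_i$ for all $i$ and $\alpha$ is Gaussian. This is a one-sided form of P\'olya's theorem. The inequality cannot be reversed: two identically distributed stable summands of index $\nu\in(1,2)$ have $T_i^\alpha=2^{-1/\nu}<2^{-1/2}$.
\end{example}

\begin{example}[The threshold]
Take two independent symmetric summands with hazard rate $(\log(e+x))^{-\gamma}$, where $\gamma\ge0$. By Theorems \ref{th:unique} and \ref{th:non}, the first order indices determine this model if and only if $\gamma\le1/2$. For $1/2<\gamma\le1$, the laws of Theorem \ref{th:non} have $L^n$ norms $O(n\log^\gamma n)$ and satisfy Carleman's condition. They are thus determined by their moments, but not by their indices. Uniqueness also fails for the Weibull-type hazard rates $(1+x)^{\beta-1}$ with $0<\beta<1$.
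\end{example}

\section{Conclusion}

Taken over all levels, quantile oriented indices are a complete description, up to location and scale, of an additive model whose summands have tails light enough for the integral \eqref{eq:I} to diverge. For slightly heavier tails, they cannot even tell whether the output is symmetric.

Two questions remain open. For three or more inputs our proof uses total indices, and we do not know whether first order indices suffice. We also have no quantitative form of Theorem \ref{th:unique}, which would be needed to turn error bounds for estimated indices into error bounds for the model.

\end{document}
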